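# On the Conflict Between Speed and Convergence in Finite-State Simplex Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern search methods are globally convergent but are slowed by poor scaling, while the Nelder–Mead method adapts to scaling but can stall. We show that this conflict is unavoidable, in every dimension $n\ge2$, for deterministic methods that keep one simplex and finitely many internal states and that move by ranking a fixed finite pattern of trial points. Suppose that the worst-case convergence factor of such a method on nearly quadratic functions, taken over all internal states, stays bounded away from one under all linear scalings. Then the method converges to a nonstationary point of some function with Hölder continuous gradient and compact level sets. If the method minimizes smooth strongly convex functions of condition number $\kappa$ in $O(\log\kappa+\log(1/\epsilon))$ iterations, from every state and with bounded overshoot, the counterexample can be taken infinitely differentiable. Methods with both kinds of speed exist. The first result is sharp: for each fixed Hölder exponent, we construct a method that is globally convergent for that exponent and whose convergence factor is independent of scaling.

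**Key words.** unconstrained optimization, direct search methods, pattern search, simplex methods, uniform linear independence, affine invariance, counterexamples

**AMS subject classifications.** 90C56, 65K05, 90C60

## 1. Introduction

We consider direct search methods for the problem

$$\min_{x\in\mathbf R^n} f(x),\qquad n\ge2,$$

that use nothing but the order of the values of $f$.

Torczon [18] proved that pattern search methods satisfy $\liminf\|\nabla f(x_k)\|=0$ whenever $f$ is continuously differentiable and the initial level set is compact. Her proof needs the search directions to remain uniformly linearly independent. She attributed the failures of the Nelder–Mead method [11] to the loss of this property, and remarked that the robustness of pattern search is paid for in speed. McKinnon [10] later gave functions on which the Nelder–Mead simplex provably collapses onto a nonstationary point.

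One might hope that better coefficients, more trial points or a cleverer decision rule would give a simplex method with both virtues. The convergent variants in [8, 13, 19] take another route, adding sufficient decrease conditions and controls on the geometry of the simplex. Our purpose is to prove that no choice of coefficients, trial points or rule is enough.

We study all deterministic methods whose memory consists of one simplex and a state from a finite set, and which move according to the ranking of finitely many fixed affine combinations of the vertices. We call such a method *scale-free* if its worst-case convergence factor on nearly quadratic functions is bounded away from one, whatever the linear scaling. We call it *logarithmic* if it solves smooth strongly convex problems in $O(\log\kappa+\log(1/\epsilon))$ iterations with bounded overshoot. Both properties are required from every internal state. We prove the following.

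- Every scale-free method converges to a nonstationary point of some $C^{1,\alpha}$ function with compact level sets, where $\alpha>0$ depends on the method (Theorem 3.6). So every method in the class that satisfies Torczon's theorem is sensitive to scaling.
- Every logarithmic method fails in the same way on a $C^\infty$ function (Theorem 3.7).
- For each $\alpha\in(0,1]$, some scale-free method is globally convergent on all $C^{1,\alpha}$ functions with compact level sets (Theorem 5.1). Logarithmic methods also exist (Theorem 5.2).

We know of no earlier impossibility theorem for this class. Several ideas in the proof are borrowed. McKinnon's example exploits a simplex that shrinks at different rates in different directions. Changing the objective where it has not yet been sampled is the resisting oracle technique of Nemirovski and Yudin [12]. Splicing runs at repeated states is standard in automata theory; compare the traps in [2]. Rank-one limits of matrix semigroups come from the theory of proximal maps [1].

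Section 2 defines the methods, and §3 proves the two impossibility theorems. We compare them with earlier theory in §4 and treat particular methods in §5. Concluding remarks are in §6, and §7 proves a proposition used in §3.

**Notation.** Norms are Euclidean, $\|x\|_H^2=x^THx$, and $B(c,r)$ is a closed ball. Singular values are $\sigma_1\ge\dots\ge\sigma_n$. A *ranking* is a total preorder, so ties are allowed. "Smooth" means $C^\infty$, and $C^{1,\alpha}$ means that the gradient is locally $\alpha$-Hölder continuous. We fix a smooth function $\chi$, supported in the open unit ball, with $\chi=1$ on $B(0,1/2)$. Unlabelled positive constants in estimates may change from line to line.

## 2. The Generalized Simplex Method

### 2.1. The Pattern and the Moves

A *frame* is an invertible affine map $\Phi(y)=x+Ay$. It represents the simplex with *vertices* $\Phi(0),\Phi(e_1),\dots,\Phi(e_n)$.

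A *finite-state simplex method* consists of

- a finite set of *states*,
- a finite *pattern* $P\subset\mathbf R^n$ containing $0,e_1,\dots,e_n$, and
- a *rule* that assigns to each state and each ranking of $P$ a new state and an invertible affine map, called a *move*.

The method is *rational* if the pattern and the moves have rational entries.

**Algorithm 1.** The Generalized Simplex Method.

Choose a state $s_0$ and a frame $\Phi_0$. For $k=0,1,\dots$:

a) Evaluate $f$ at the *trial points* $\Phi_k(P)$.

b) Rank $P$ by the values of $f\circ\Phi_k$.

c) Obtain $s_{k+1}$ and a move $T$ from the rule, and set $\Phi_{k+1}=\Phi_k\circ T$.

We write $x_k=\Phi_k(0)$, and $\bar f_k$ for the largest vertex value. No descent condition is imposed.

The run on $f$ from $(s,\Phi)$ is the image under $\Phi$ of the run on $f\circ\Phi$ from $(s,\mathrm{id})$. We therefore take $\Phi_0=\mathrm{id}$. Multiplying $f$ by a positive constant does not affect the run.

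The method *stalls* on $f$ if the level sets $\{f\le t\}$ are compact and the trial points converge to a point $p$ with $\nabla f(p)\ne0$.

### 2.2. Two Notions of Speed

For $\gamma>1$ and positive definite $H$, let $\mathcal F_\gamma(H)$ be the set of smooth functions with
$$\gamma^{-1}H\preceq\nabla^2f\preceq\gamma H .$$
Let $\mathcal F_\gamma[K]$ consist of the functions that lie in $\mathcal F_\gamma(H)$ for some $K^{-1}I\preceq H\preceq KI$ and whose minimizer satisfies $\|x_*\|\le K$. The worst-case convergence factor on this class is
$$\rho_\gamma(K)=\limsup_{k\to\infty}\Big(\sup\|y-x_*\|\Big)^{1/k},$$
where the supremum is over $f\in\mathcal F_\gamma[K]$, all initial states, and the vertices $y$ of $\Phi_k$.

**Definition 2.1.** A method is *scale-free* if $\sup_K\rho_\gamma(K)<1$ for some $\gamma>1$.

Here $\gamma$ may be arbitrarily close to one, and the time needed to reach the asymptotic rate may depend on $K$ in any way. We take the worst state because a method can arrive near a minimizer with anything in its memory. For a method with one state this costs nothing.

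**Definition 2.2.** A method is *logarithmic* if there are $\beta\ge0$, $\rho_1<1$ and constants $C_K$ such that, from every state,
$$\bar f_k-\min f\le C_K\min\{1,\kappa^\beta\rho_1^k\}\,(\bar f_0-\min f)\tag{1}$$
whenever $f$ is smooth, $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ for some $\mu>0$, and $\{f\le\bar f_0\}\subset B(0,K)$.

The entry $1$ in the minimum is the bound on overshoot. It is automatic if $\bar f_k$ never increases on convex functions. A logarithmic method is scale-free, since (1) gives $\rho_\gamma(K)\le\sqrt{\rho_1}$ for all $\gamma$ and $K$.

## 3. The Nonconvergence Theory

The proof has three parts. In §3.1 we cut runs on convex functions into pieces that can be reassembled and that change the shape of the simplex in any prescribed way. In §3.2 we assemble them so that the simplex flattens along a fixed direction, while late trial points stay apart when projected along that direction. In §3.3 we interpolate the resulting data by a function whose derivative in that direction is one.

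### 3.1. The Algebraic Structure of the Runs

A *system of types* consists of a closed ball $U$ and finitely many *types* $\theta$. Each type carries a state $s_\theta$, a ranked finite set $V_\theta\subset U$, and a closed ball $B_\theta\subset U$.

A *link* from $\theta$ to $\theta'$ consists of the first $t$ iterations of the run from $(s_\theta,\mathrm{id})$ on some function $h$, with $s_t=s_{\theta'}$. Its map $T=\Phi_t$ and its set $S$ of trial points must satisfy three conditions.

- **(L1)** $V_\theta\subset S\subset V_\theta\cup B_\theta$, $\;T(U)\subset B_\theta$, and $S\cap T(B_{\theta'})=\emptyset$. The linear part of $T$ has norm at most $1/2$.
- **(L2)** $h$ induces the given ranking on $V_\theta$, and $h\circ T$ induces the given ranking on $V_{\theta'}$.
- **(L3)** $\max_{T(V_{\theta'})}h<\min_{V_\theta}h$ and $\max_Sh=\max_{V_\theta}h$.

A *chain* is a sequence of links, each beginning at the type where its predecessor ends. Each link is placed in space by the composition of the preceding maps. A *loop* at $\theta$ is a nonempty finite chain from $\theta$ to $\theta$. Its composite map $T$ and trial points $S$ again satisfy (L1).

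The *matrix* of a loop is the inverse of the linear part of $T$. The matrices of the loops at $\theta$ form a semigroup $\mathcal M$.

For a unit vector $w$, put $N_K=I+(K-1)ww^T$. We defer the proof of the following proposition to §7.

**Proposition 3.1.** *Fix a method and $\gamma>1$. There are $a\in(0,1)$ and numbers $D_m\ge1$, with $D_m\le C^m$ if the method is rational, for which the following holds. Suppose that*
$$\rho_\gamma(D_m+1)<a^{1/m}\quad\text{for some integer }m\ge1.\tag{2}$$
*Then for every state $s$ there are a system of types and a finite chain from a type with state $s$ to a type $\theta$ with this property:*

*(a) For every nonsingular $N$, some loop at $\theta$ has matrix $\lambda QN$, where $\lambda>0$ and $\|Q\|$, $\|Q^{-1}\|$ are bounded independently of $N$.*

*If the method is logarithmic, they can be chosen so that also:*

*(b) For every unit vector $w$ there are $K_i\to\infty$ such that (a) holds for $N=N_{K_i}$ with $\lambda\le K_i^{1/i}$.*

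Different links come from different functions. We first show that they never contradict one another.

**Lemma 3.2.** *Let an infinite chain and positive numbers $\epsilon_j$ be given. The trial points of the chain converge to a point $p$ that is not one of them. There is a positive function $\varphi$ on the trial points, at most $\epsilon_j$ on those of link $j$, such that the method follows the chain on every function that extends $\varphi$.*

*Proof.* Let $S_j,V_j,B_j,U_j$ be the sets $S,V_\theta,B_\theta,U$ of link $j$, placed in space. By (L1),
$$U_{j+1}\subset B_j\subset U_j,\qquad S_j\subset U_j\setminus B_{j+1},$$
and the diameters of the $U_j$ tend to zero. Their common point is $p$.

Put $X_j=S_j\cup V_{j+1}$. For $j\ge2$, the union of the earlier sets $X_l$ is $S_1\cup\dots\cup S_{j-1}\cup V_j$. The set $X_j\setminus V_j$ lies in $B_j$, which misses $S_1,\dots,S_{j-1}$. Hence $X_j$ meets the earlier sets exactly in $V_j$.

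Start with values in $(0,\epsilon_1]$ that give the ranking of $V_1$. Suppose that $\varphi$ gives the ranking of $V_j$ and is at most $\epsilon_j$ there. By (L2), it extends to $X_j$ as a positive, strictly increasing function of the $h$ of link $j$. By (L3), the extension is at most $\epsilon_j$ on $S_j$, and we may make it at most $\epsilon_{j+1}$ on $V_{j+1}$. By (L2), it gives the ranking of $V_{j+1}$.

This defines $\varphi$ by induction. Every iteration then sees the ranking that it saw in its link. $\square$

A method could protect itself by always keeping one search direction across its flattening simplex. To defeat this, we need two loops that flatten the simplex toward the same hyperplane but leave the transverse direction in different positions relative to the pattern.

**Lemma 3.3.** *Assume Proposition 3.1(a). There is a unit vector $w$ with the following property. Suppose $\lambda_iQ_iN_{K_i}\in\mathcal M$ and $Q_i\to Q$, with $Q$ nonsingular. Then there are $M',M''\in\mathcal M$ such that $M'Qw$ and $M''Qw$ are not parallel and neither is orthogonal to $w$.*

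*Proof.* Let $Z$ be a maximal proper subspace invariant under $\mathcal M$, possibly $\{0\}$, and take $w\perp Z$. Each $M\in\mathcal M$ is invertible, so $MZ=Z$. Since $N_K$ is the identity on $Z$, we have $Q_iZ=Z$. Hence $QZ=Z$ and $Qw\notin Z$.

The common kernel of the functionals $w^TM$, $M\in\mathcal M$, is a proper invariant subspace containing $Z$. It therefore equals $Z$.

Let $\mathcal L$ be the set of lines spanned by the vectors $MQw$. None lies in $Z$, so on each of them some functional $w^TM$ is nonzero. Suppose the conclusion fails, so that at most one line of $\mathcal L$ is not orthogonal to $w$. Each $M$ maps $\mathcal L$ injectively into itself. Thus each functional $w^TM$ is nonzero on at most one line of $\mathcal L$.

It follows that the lines are linearly independent modulo $Z$. So there are finitely many, say $L_1,\dots,L_l$, and each $M$ permutes them. By maximality,
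$$\mathbf R^n=Z\oplus L_1\oplus\dots\oplus L_l .$$
Let $F$ be the hyperplane obtained by omitting $L_1$. It is nonzero because $n\ge2$. The angle between $ML_1$ and $MF$ takes only finitely many values, all positive.

On the other hand, a suitable $N$ makes the angle between $NL_1$ and $NF$ arbitrarily small. By (a), so does a suitable $M\in\mathcal M$. This is a contradiction. $\square$

### 3.2. The Limiting Behavior of the Simplex

Assume (2), and take $w$ from Lemma 3.3. Choose loops with matrices $\lambda_iQ_iN_{K_i}$ and $K_i\to\infty$, using those of Proposition 3.1(b) when the method is logarithmic. Passing to a subsequence, we may assume that $Q_i$ converges to a nonsingular $Q$. The norm bound in (L1) keeps $\lambda_i$ bounded away from zero.

Following loop $i$ by one of the two loops of Lemma 3.3 gives loops with matrices
$$M_{i,1}=\lambda_iM'Q_iN_{K_i},\qquad M_{i,2}=\lambda_iM''Q_iN_{K_i}.$$
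After division by $\lambda_iK_i$, these converge to $M'Qww^T$ and $M''Qww^T$.

The ranges of the two limits meet the hyperplane $\{w^Tv=1\}$ in two distinct points. Within that hyperplane, choose disjoint closed balls $\Omega_1,\Omega_2$ about these points, and a closed ball $\Omega$ containing both in its interior. For large $i$, the map
$$v\mapsto \frac{M_{i,l}v}{w^TM_{i,l}v}$$
is a bi-Lipschitz embedding of $\Omega$ into $\Omega_l$. Moreover,
$$\nu_i:=\min_{l,\;v\in\Omega}|w^TM_{i,l}v|\ge c\lambda_iK_i,\qquad
\omega_i:=\max_l\max\Big\{1,\frac{\sigma_1(M_{i,l})\sigma_2(M_{i,l})}{\nu_i}\Big\}\le C\lambda_i.\tag{3}$$
We discard finitely many $i$, so that these statements and $\nu_i>\omega_i$ always hold.

Choose a nondecreasing *schedule* $i(k)$ and *letters* $l_k\in\{1,2\}$. Follow the initial chain of Proposition 3.1 by the loops with matrices $M_k=M_{i(k),l_k}$, $k\ge1$. Let $T_k$ and $S_k$ be the map and trial points of loop $k$ in its own coordinates.

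We use coordinates in which the frame at the end of the initial chain is the identity. The frame after $k$ loops is $\Psi_k=T_1\circ\dots\circ T_k$, and the inverse of its linear part is $J_k=M_k\cdots M_1$. Fix $v_0\in\Omega_1$ and write
$$J_kv_0=t_kv_k,\qquad v_k\in\Omega_{l_k},\qquad |t_k|\ge\prod_{j\le k}\nu_{i(j)}.\tag{4}$$
Let $\pi_k$ be the orthogonal projection onto $v_k^\perp$. Let
$$R_k=S_{k+1}\cup T_{k+1}(S_{k+2})\cup T_{k+1}T_{k+2}(S_{k+3})\cup\cdots$$
be the set of future trial points, seen from the frame $\Psi_k$.

**Lemma 3.4.** *If the schedule is constant, or tends to infinity slowly enough, the letters can be chosen so that, for all large $k$, we have $|S_k|\le k$ and*
$$\|\pi_k(y-z)\|\ge\delta_k:=2^{-\sqrt k}\qquad\text{for all }y\in S_{k+1},\ z\in R_k\setminus\{y\}.\tag{5}$$

*Proof.* Choose the letters independently and uniformly. Suppose $i(2k)\le i$, and let constants depend on $i$ but not on $k$. Condition on the letters after the $k$th, which determine $S_{k+1}$ and $R_k$.

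The differences $d=y-z$ in (5) have lengths in an interval $[c,C]$. Indeed, those involving only the next two loops belong to a finite set. For the others, $z$ lies in $T_{k+1}(B_\theta)$, which has positive distance from $S_{k+1}$.

Every $T_j$ contracts by at least one half. So the points of $R_k$ beyond the next $\lceil\sqrt k\rceil$ loops form a set of diameter at most $C\delta_k$. The differences can therefore be covered by $C\sqrt k$ sets of diameter $C\delta_k$.

If $\|\pi_kd\|<\delta_k$ and $k$ is large, then $|w^Td|\ge c$, and $v_k$ is within $C\delta_k$ of $d/(w^Td)$. Hence the values of $v_k$ that violate (5) are also covered by $C\sqrt k$ sets of diameter $C\delta_k$.

Now $v_k$ depends only on the first $k$ letters. If two choices of these letters differ for the last time at position $k-j$, the resulting points $v_k$ are at least $c^{j+1}$ apart. This follows from the disjointness of $\Omega_1,\Omega_2$ and the bi-Lipschitz bounds. Thus membership of $v_k$ in a given set of diameter $C\delta_k$ determines at least the last $c\sqrt k$ letters.

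Consequently (5) fails with probability at most $C\sqrt k\,2^{-c\sqrt k}$. This is below $k^{-2}$ once $k$ exceeds a threshold depending on $i$. For a constant or sufficiently slow schedule, all large $k$ exceed the threshold for $i(2k)$ and satisfy $|S_k|\le k$. The Borel–Cantelli lemma completes the proof. $\square$

### 3.3. Convergence to a Nonstationary Point

For noninteger $r$, we write $C^r$ for the corresponding Hölder class.

**Lemma 3.5.** *Take a chain as in Lemma 3.4, and suppose that for some $r>1$*
$$\limsup_{k\to\infty}\ \omega_{i(k)}^r/\nu_{i(k)}<1.\tag{6}$$
*Then the method stalls on a function that is of class $C^r$ for every $r$ satisfying (6).*

*Proof.* We first find the normal of the hyperplane toward which the simplex flattens. Put $g_j=J_j^Tw/t_j$, so that $g_j^Tv_0=1$. For $k\le j$, the functional
$$g_j^TJ_k^{-1}=w^TM_j\cdots M_{k+1}/t_j$$
has no zero on $\Omega$ and equals $1/t_k$ at $v_k$. Since $v_k$ lies in a fixed compact subset of the relative interior of $\Omega$, this functional has norm at most $C/|t_k|$.

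The case $k=0$ shows that the $g_j$ have a limit point $g$. It satisfies $g^Tv_0=1$ and
$$|g^T(y-p)|\le C/|t_k|\qquad\text{for }y\in\Psi_k(U),\tag{7}$$
where $p$ is the limit of the trial points.

Let the conclusions of Lemma 3.4 hold for $k\ge k_0$. Call a trial point *late* if it occurs neither in the initial chain nor in the first $k_0$ loops. For a late point $y$, let $k=k(y)$ be least with $y\in\Psi_k(S_{k+1})$, and define
$$b_y(x)=\chi\big(\pi_kJ_k(x-y)/\delta_k\big).$$
This function is constant along $v_0$ and equals one at $y$.

It vanishes at every other late point $z$. If $k(z)\ge k$, this is (5). Suppose $j=k(z)<k$ and $b_y(z)\ne0$. Then $J_k(z-y)$ is at distance less than $\delta_k$ from the line $\mathbf Rv_k$. Applying the contraction $J_jJ_k^{-1}$ puts $J_j(z-y)$ at distance less than $\delta_j$ from $\mathbf Rv_j$, contrary to (5).

Take $\varphi$ from Lemma 3.2 with $\varphi(y)\le1/|t_{k(y)}|$ at late points, and set
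$$f_0(x)=g^T(x-p)+\sum_{y\text{ late}}\big(\varphi(y)-g^T(y-p)\big)\,b_y(x).\tag{8}$$
A matrix multiplies two-dimensional areas by at most $\sigma_1\sigma_2$. Hence (3) and (4) give
$$\|\pi_kJ_kx\|=\frac{\|J_kx\wedge J_kv_0\|}{\|J_kv_0\|}\le C\|x\|\prod_{j\le k}\omega_{i(j)} .$$
Together with (7), this bounds the total $C^r$ norm of the terms with $k(y)=k$ by
$$C_r\,(k+1)\,2^{r\sqrt k}\prod_{j\le k}\frac{\omega_{i(j)}^r}{\nu_{i(j)}} .$$
Under (6) these bounds are summable. So the series in (8) is bounded and of class $C^r$. Moreover, $f_0=\varphi$ at all late points, and $\nabla f_0^Tv_0=1$ everywhere.

The remaining trial points are finite in number, and each is isolated from $p$ and from the other trial points. We correct their values with smooth bump functions. Finally, we add a smooth function of quadratic growth that vanishes on a ball containing $p$ and all the trial points in its interior.

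The resulting $f$ extends $\varphi$, has compact level sets, and satisfies $\nabla f(p)^Tv_0=1$. By Lemma 3.2 the method follows the chain, and so it stalls. $\square$

#### 3.3.1. The General Result

**Theorem 3.6.** *Let $n\ge2$, and fix a finite-state simplex method, an initial state and an initial simplex.*

*(a) If the method is scale-free, it stalls on a $C^{1,\alpha}$ function for some $\alpha>0$.*

*(b) Suppose that $\liminf\|\nabla f(x_k)\|=0$ for every $C^1$ function with compact level sets. Then $\lim_{K\to\infty}\rho_\gamma(K)\ge1$ for every $\gamma>1$. If the method is rational, there is $C$, depending on the method and $\gamma$, such that*
$$\rho_\gamma(K)\ge1-\frac{C}{\log K}\qquad\text{for all large }K.$$

*Proof.* Suppose (2) holds, and use a constant schedule $i$. Since $\nu_i>\omega_i$, condition (6) holds with $r=1+\alpha$ for some $\alpha\in(0,1)$. By Lemma 3.5, the method stalls. A scale-free method satisfies (2) for large $m$, which proves (a).

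Under the hypothesis of (b), condition (2) must fail. Thus $\rho_\gamma(D_m+1)\ge a^{1/m}$ for every $m$. Both assertions follow, because $\rho_\gamma$ is nondecreasing and $D_m\le C^m$ in the rational case. $\square$

#### 3.3.2. The Stronger Result

**Theorem 3.7.** *Let $n\ge2$. For every logarithmic finite-state simplex method, and every initial state and simplex, there is a $C^\infty$ function on which the method stalls.*

*Proof.* By Proposition 3.1(b), $\lambda_i\le K_i^{o(1)}$. By (3),
$$\omega_i^r/\nu_i\le C_r\lambda_i^{r-1}/K_i\to0$$
for every $r>1$. A schedule that tends to infinity slowly enough therefore satisfies (6) for all $r$, and Lemma 3.5 applies. $\square$

## 4. Parallels with Pattern Search and Nelder–Mead Theory

The analysis in [18] has two ingredients. A lattice forces the step length to become small, and uniform linear independence turns an unsuccessful iteration with a small step into a small gradient.

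In our counterexamples the steps do become small, and the second ingredient fails. If the $\epsilon_j$ of Lemma 3.2 are small enough, then $f(y)-f(z)=o(\|y-z\|)$ for trial points of the same iteration. All search directions then become orthogonal to $\nabla f(p)$. Theorem 3.6 is thus a partial converse to Torczon's theorem: a finite-state method that can adapt to every scaling can be made to lose uniform linear independence.

McKinnon [10] obtains such a collapse for the Nelder–Mead method in the plane by repeating one move. For an arbitrary rule no suitable move is known in advance, and repetition may leave a search direction pointing across the simplex. Lemmas 3.3 and 3.4 overcome these difficulties.

His functions are strictly convex. Ours cannot be convex in general, because the method of §5.3 minimizes every convex function with compact level sets. Nor do our results conflict with the theorem of Lagarias, Poonen and Wright [9] for a restricted Nelder–Mead method in the plane, which assumes a positive definite Hessian.

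The obstruction lies in the memory of the method. With unrestricted memory, comparisons suffice to estimate normals to level sets and to obtain strong complexity bounds [15]. Randomized methods can also learn a metric from function values [7, 17]. Theorems 3.6 and 3.7 show that a method combining the corresponding speed and convergence guarantees needs some resource beyond Algorithm 1. Candidates include a fixed reference metric, unbounded counters, further stored points, numerical function values and randomness.

## 5. The Particular Simplex Methods

### 5.1. The Classical Methods

An implementation need not evaluate trial points that its rule ignores. With this understanding, coordinate search is an instance of Algorithm 1 with $P=\{-1,0,1\}^n$, whose moves are translations and a halving. The two-level factorial search and the multidirectional search described in [18] are also instances. All three satisfy Torczon's theorem, so Theorem 3.6(b) applies to them. See [5] for the local theory of pattern search.

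For the Nelder–Mead method with any fixed admissible coefficients, including those of [6], let $P$ contain the vertices and every possible reflection, expansion, contraction and shrink point. The state records the order used to break ties.

The method of Hooke and Jeeves is not covered, because its pattern step can be arbitrarily long relative to its frame.

### 5.2. A Scale-Free Method That Converges for Hölder Gradients

We modify compass search so that each halving includes a slight stretch, in the spirit of Shor's space dilation [16]. Given $\alpha\in(0,1]$, put
$$\zeta=\frac1{2n^2},\qquad \eta=\frac{\alpha\zeta}4,\qquad R=\frac{16n}\zeta,$$
and let $\mathcal D$ consist of the $n^2$ unit vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$.

**Algorithm 2.** One Iteration of Compass Search with Stretching.

Let the frame be $y\mapsto x+Ay$.

a) If some point $x\pm Ae_i$ has a lower value than $x$, move $x$ to the lowest of these points.

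b) Otherwise the iteration is *unsuccessful*. Choose $d\in\mathcal D$ minimizing $f(x+RAd)$, and replace $A$ by $\tfrac12A(I+\eta dd^T)$.

Ties are broken in a fixed order. This method has one state and $(n+1)^2$ pattern points.

**Theorem 5.1.** *Algorithm 2 is scale-free. If $f$ is $C^{1,\alpha}$ and $\{f\le f(x_0)\}$ is compact, there are infinitely many unsuccessful iterations, and $\nabla f(x_k)\to0$ along them.*

*Proof.* Between unsuccessful iterations, the iterates are distinct points of a lattice and lie in a compact set. As in [18], there are therefore infinitely many unsuccessful iterations. After $j$ of them,
$$\sigma_n(A)\ge2^{-j},\qquad \|A\|\le\big((1+\eta)/2\big)^j .$$
At the next one, $|\nabla f(x)^TAe_i|\le C\|A\|^{1+\alpha}$ for every $i$. Hence
$$\|\nabla f(x)\|\le C\big(2^{-\alpha}(1+\eta)^2\big)^j .$$
This tends to zero because $(1+\eta)^2\le e^{\alpha/2}<2^\alpha$.

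Now let $\gamma=1+\zeta/(8n)$, and let $f\in\mathcal F_\gamma[K]$ have matrix $H$. Put
$$\tilde f(y)=f(x+Ay),\qquad \tilde H=A^THA,\qquad \tau=\frac{\operatorname{tr}\tilde H}{n},\qquad \Gamma=\frac{\tau}{(\det\tilde H)^{1/n}}.$$
The ratio $\Gamma$ is the measure of conditioning used in [4]. A bound on $\Gamma$ bounds the condition number of $\tilde H$.

At an unsuccessful iteration, $|\partial_i\tilde f(0)|\le\gamma\tilde H_{ii}/2$. Consequently, for $d\in\mathcal D$,
$$\Big|\frac{2(\tilde f(Rd)-\tilde f(0))}{R^2}-d^T\tilde Hd\Big|\le n\tau\Big(\gamma-1+\frac\gamma R\Big)\le\frac{\zeta\tau}4.\tag{9}$$

Suppose first that $\lambda_{\min}(\tilde H)\le\tau/2$. Then some $d\in\mathcal D$ has $d^T\tilde Hd\le(1-\zeta)\tau$. Otherwise we would have
$$1-\zeta<\tilde H_{ii}/\tau<1+(n-1)\zeta,\qquad |\tilde H_{ij}|<n\zeta\tau\quad(i\ne j),$$
and Gershgorin's theorem would give $\lambda_{\min}(\tilde H)>\tau/2$.

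By (9), the chosen $d$ therefore satisfies $d^T\tilde Hd\le(1-\zeta/2)\tau$. Put $u=2\eta+\eta^2<\zeta$. The stretch adds $u\,d^T\tilde Hd$ to the trace and multiplies the determinant by $1+u$. So $\log\Gamma$ changes by at most
$$\frac{u(1-\zeta/2)-\log(1+u)}n\le\frac{u(u-\zeta)}{2n}<0 .$$

If instead $\lambda_{\min}(\tilde H)>\tau/2$, then $\Gamma<2$ before the update and $\Gamma\le4$ after it. Thus $\Gamma$ is always bounded in terms of $K$. After a number of unsuccessful iterations bounded in terms of $K$, it remains at most $4$.

At an unsuccessful iteration $\|\nabla\tilde f(0)\|\le C\tau$. In both the old and the new frame, the level set through $x$ therefore lies in a ball about the origin whose radius depends only on $n$ and $\Gamma$. Counting lattice points bounds the time to the next unsuccessful iteration. When $\Gamma\le4$, this time is at most a number $N_0$ depending only on $n$. The time to the first unsuccessful iteration is bounded in terms of $K$.

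Thus at least $k/N_0-C_K$ of the first $k$ iterations are unsuccessful. The vertices are always within $C_K\|A\|$ of $x_*$, and $\|A\|\le(3/4)^j$ after $j$ unsuccessful iterations. Hence $\rho_\gamma(K)\le(3/4)^{1/N_0}$ for every $K$. $\square$

The exponent in Theorem 3.6(a) must therefore depend on the method.

### 5.3. A Logarithmic Method

Linear convergence on all convex functions is known to be possible without derivatives [12, 14]. We show that it is possible within our class, though with a very large pattern.

Let $R=4\sqrt n$ and $P=(N^{-1}\mathbf Z^n)\cap B(0,R)$, and measure volume relative to the standard simplex. Simplices in $B(0,R)$ of volume at least $2^{-n}$ have inradius bounded below. We can thus choose the integer $N$ so that each of them contains a simplex with vertices in $P$ and at least half its volume.

**Algorithm 3.** One Iteration of Expansion or Contraction.

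a) If the trial points of value at most $\bar f_k$ include the vertices of a simplex with at least twice the current volume, move to such a simplex.

b) Otherwise move to a nondegenerate simplex of trial points whose largest vertex value is least.

Choices are again made in a fixed order.

**Theorem 5.2.** *There is $\rho_1<1$, depending only on $n$ and $N$, such that Algorithm 3 satisfies*
$$\bar f_k-\min f\le C_K\rho_1^k(\bar f_0-\min f)$$
*for every convex $f:\mathbf R^n\to\mathbf R$ with $\{f\le\bar f_0\}\subset B(0,K)$. In particular, it is logarithmic.*

*Proof.* Neither step increases $\bar f_k$. We work in the current frame.

If $\{f\le\bar f_k\}$ contains a point of norm $R$, some coordinate of that point has modulus at least $4$. Substituting the point for the corresponding vertex gives a simplex of volume at least $4$ inside the level set. By the choice of $N$, step a) applies.

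In step b), therefore, a minimizer lies in $B(0,R)$. Shrinking the current simplex halfway toward it gives a simplex on which $f-\min f\le(\bar f_k-\min f)/2$. This simplex contains a nondegenerate simplex with vertices in $P$. So step b) at least halves the gap, and it multiplies the volume by at least $N^{-n}$.

Step a) at least doubles the volume, and all the simplices lie in the original ball $B(0,K)$. Hence at least $(k-C_K)/(1+n\log_2N)$ of the first $k$ iterations use step b). $\square$

## 6. Conclusions

For deterministic methods with one simplex and finitely many states, the exchange of speed for robustness noted in [18] is unavoidable. Global convergence on $C^1$ functions excludes a worst-case factor independent of scaling. Global convergence on $C^{1,\alpha}$ functions, for a fixed $\alpha$, permits one. Even global convergence on $C^\infty$ functions excludes the logarithmic guarantee (1).

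Our counterexamples are built for a given starting simplex, and we make no claim about random starts or randomized rules. We do not know whether the bound $1-C/\log K$ is of the right order. We also do not know whether Theorem 3.6 survives if speed is assumed only on exact quadratics.

## 7. Appendix

We prove Proposition 3.1. The first step shows that a fast method must, from time to time, give its simplex the size and shape of the level sets.

### 7.1. Matching the Simplex to the Level Sets

An ellipsoid $E=(c,H,r)=\{\|x-c\|_H\le r\}$ is a *core* of a convex function $f$ if
$$f(x)=f(c)+\tfrac12\|x-c\|_H^2\qquad\text{on }E.$$
A core is *free* if it contains no trial point used so far. Put $\xi=H^{1/2}(x-c)/r$.

Choose $b\in(0,1/4)$, with $1+b\le\sqrt\gamma$, so small that adding
$$r^2\chi(\xi)\big(z^T\xi+\tfrac12\xi^TW\xi\big),\qquad \|z\|\le b,\quad W=W^T,\quad\|W\|\le b,\tag{10}$$
keeps the Hessian on $E$ between $\gamma^{-1/2}H$ and $\gamma^{1/2}H$. Set $a=b/(4n)$.

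With $e_0=0$, let $E_i=\{\|\xi-be_i\|\le a\}$ for $0\le i\le n$. Taking $z=-be_i$ and $W=0$ in (10) makes $E_i$ a core. We call this change a *shift*.

A frame $\Phi$ with linear part $A$ is *$D$-matched* to $E$ if
$$\|\Phi^{-1}(c)\|\le D,\qquad D^{-1}I\preceq A^THA/r^2\preceq DI .$$
Let $Y_m$ be the finite set of images of points of $P$ under compositions of fewer than $m$ moves. The trial points of $m$ iterations starting from $\Phi$ lie in $\Phi(Y_m)$.

**Lemma 7.1.** *There is $D_m\ge1$ such that $\Phi$ is $D_m$-matched to $E$ whenever $\Phi(Y_m)$ meets all of $E_0,\dots,E_n$. For a rational method, $D_m\le C^m$.*

*Proof.* Choose $y_i\in Y_m$ with $\Phi(y_i)\in E_i$, and let $\xi_i$ be the coordinates of $\Phi(y_i)$. The matrix $\Xi$ with columns $\xi_i-\xi_0$ satisfies
$$\|\Xi-bI\|\le2a\sqrt n\le b/2.$$
Hence the matrix $Y$ with columns $y_i-y_0$ is nonsingular, and
$$H^{1/2}A/r=\Xi Y^{-1},\qquad \Phi^{-1}(c)=y_0-Y\Xi^{-1}\xi_0 .$$
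There are finitely many choices of the $y_i$, which gives $D_m$.

For a rational method, the entries of the $y_i$ and their common denominator are at most $C^m$. So $\|Y\|$ and $\|Y^{-1}\|$ are at most $C^m$. $\square$

Given a run and a free core, we *play $m$-rounds* as follows. If the frame is $D_m$-matched to the core, stop. Otherwise Lemma 7.1 gives an $E_i$ that the next $m$ iterations cannot reach. Shift the core to $E_i$, run $m$ iterations, and repeat.

Shifts do not change earlier function values, so the whole history is a run on the latest function. If the initial core has radius $r$, then after $j\ge1$ rounds all trial points used so far satisfy
$$\|y-x_*\|_H\ge a^jr,\qquad f(y)-f(x_*)\ge\tfrac12a^{2j}r^2,\tag{11}$$
where $x_*$ minimizes the latest function $f$.

### 7.2. The Construction of Links

Assume (2). Put $D=D_m$, and choose $\rho$ with $\rho_\gamma(D+1)<\rho<a^{1/m}$. For a logarithmic method we take $m$ large enough to have $\rho>\sup_K\rho_\gamma(K)$ as well.

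Trial points are fixed affine combinations of vertices. So there is $C_0$ such that, on $\mathcal F_\gamma[D+1]$ and from every state, the trial points $y$ of iteration $k$ satisfy
$$\|y-x_*\|\le C_0\rho^k.\tag{12}$$
Put $\epsilon_0=1/(4\gamma D)$ and $U=B(0,D+C_0+1)$. Choose an integer $q\ge1$ with $C_0\rho^{q-1}\le\epsilon_0/8$.

A *scene* is a triple $(s,H,f)$ in which $s$ is a state, $D^{-1}I\preceq H\preceq DI$, and $f\in\mathcal F_{\sqrt\gamma}(H)$ has a core with matrix $H$ and center $c$, where $\|c\|\le D$.

The type $\theta$ of a scene consists of $s$, the set $V_\theta$ of trial points of the first $q$ iterations from $(s,\mathrm{id})$, and the ranking of $V_\theta$ by $f$. Since $V_\theta\subset Y_q$, there are finitely many types. The type determines these $q$ iterations, and we set $B_\theta=B(x_{q-1},\epsilon_0)$. By (12),
$$V_\theta\subset U,\qquad B(c,\epsilon_0/2)\subset B_\theta\subset B(c,2\epsilon_0)\subset U.\tag{13}$$

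**Lemma 7.2.** *Let $(s,H,f)$ be a scene of type $\theta$, and let $(1+b)^{-1}H\preceq H'\preceq(1+b)H$. There is a link from $\theta$, with linear part $G$, to the type of a scene whose matrix is a positive multiple of $G^TH'G$.*

*Proof.* Choose $\epsilon\le\epsilon_0/8$ so that $B(c,\epsilon)$ lies in a core of $f$, and so that $f$ is smaller on this ball than at every point of $V_\theta\setminus\{c\}$. A convex function that equals $f$ outside the ball induces the same ranking on $V_\theta$. It therefore has the same first $q$ iterations.

Apply (10) on a core inside this ball, with $W=H^{-1/2}H'H^{-1/2}-I$ and a small $z\ne0$. The new function has a core
$$E^1=(c_1,H',r_1)\subset B(c,\epsilon)\setminus V_\theta .$$
Run $q$ iterations, and then play $m$-rounds from the free core $(c_1,H',r_0)$, where $r_0<r_1/2$ will be chosen small.

All functions that arise belong to $\mathcal F_\gamma(H)$ and have their minimizers in $B(c,\epsilon)$, so (12) applies to them. Since $\rho^m<a$, inequalities (11) and (12) force the rounds to stop. Let $h$ be the final function, $E=(c',H',r)$ its free core, and $(s',T)$ the final state and frame. Let $G$ be the linear part of $T$.

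Because $T$ is $D$-matched to $E$, the set $T(U)$ lies within $H'$-distance $Cr_0$ of $c_1$, with $C$ independent of $r_0$. Choose $r_0$ so that
$$T(U)\subset(c_1,H',r_1/2).$$
Near the boundary of $E^1$, the function $h$ is a quadratic. Let $\hat h\in\mathcal F_{\sqrt\gamma}(H')$ equal $h$ on $E^1$ and that quadratic outside. Then
$$\big(s',\;G^TH'G/r^2,\;\hat h\circ T/r^2\big)$$
is a scene. Call its type $\theta'$. Since $h=\hat h$ on $T(U)$, condition (L2) holds.

For (L1), inequality (12) puts $S\setminus V_\theta$ in $B(c,\epsilon_0/4)\subset B_\theta$. Also $T(U)\subset B(c,\epsilon)\subset B_\theta$, which implies $\|G\|\le1/2$. By (13) and $2\epsilon_0\sqrt D\le1$, we have $T(B_{\theta'})\subset E$. As $E$ is free, $T(B_{\theta'})$ misses $S$.

For (L3), convexity shows that $h$ is smaller on $(c_1,H',r_1/2)$ than anywhere outside $E^1$. This is the first assertion. For the second,
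$$h\le f(c)+\tfrac12\sqrt\gamma D\epsilon_0^2\qquad\text{on }B(c,\epsilon_0).$$
One of the points $0,e_1\in V_\theta$ is at distance at least $1/2$ from $c$. Its value is at least $f(c)+1/(8\sqrt\gamma D)$, which is larger. $\square$

Lemma 7.2 changes the shape slightly, at the cost of a contraction that may be large. A logarithmic method can be made to change its shape greatly with comparatively little contraction.

**Lemma 7.3.** *Suppose the method is logarithmic. Fix a type $\theta$, a unit vector $w$, and $\delta>0$. There is $c_\delta>0$ such that, for every $K\ge1$, some link from $\theta$ has a linear part $G$ for which the singular values of $N_KG$ lie in $[r/\sqrt D,\,r\sqrt D]$, with $r\ge c_\delta K^{-\delta}$.*

*Proof.* Begin as in Lemma 7.2, with $H'=H$. The rounds stop at a time $t_1$, with a function $h_0\in\mathcal F_{\sqrt\gamma}(H)$ and a free core $E$ of center $c'$ and radius $r'\le r_0$. We prolong this run, making changes only inside $E$.

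*Confinement.* Let $h$ be any smooth strongly convex function that equals $h_0$ outside $E$. By convexity, the norm of its gradient on $E$ is at most the largest such norm on the boundary. Hence $|h-h_0|\le Cr'^2$.

In the frame $\Phi_{t_1}$, the level set of $h$ through the highest vertex therefore lies in a ball of radius independent of $h$ and $r_0$. The gap at time $t_1$ is at most $Cr'^2$. So (1) applies from time $t_1$ with a fixed constant. Its bound on overshoot keeps all later trial points within $Cr_0$ of $c'$. We take $r_0$ so small that they lie in $E^1$. Nothing so far depends on $K$.

*Insertion of a valley.* Choose a smooth convex radial function $\psi\ge0$ that is $2$-Lipschitz, equals $\|x\|^2/2$ on the unit ball, and satisfies
$$C^{-1}(1+\|x\|)^{-3}I\preceq\nabla^2\psi(x)\preceq CI .$$
Define
$$\ell_K(x)=h_0(c')+\mu+\frac\mu K\,\psi\big(N_K(x-c')\big).$$
This function is $2\mu$-Lipschitz for every $K$. We can therefore choose $\mu>0$ and $r_2\in(0,1]$, independently of $K$, so that $\ell_K\le h_0-\mu$ outside $E$ and $\ell_K\ge h_0+\mu/2$ on $B(c',r_2)$.

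Let $\vartheta$ be smooth and convex, with $\vartheta(t)=|t|$ for $|t|\ge\mu/2$. Replace $h_0$ by the smoothed maximum
$$\tfrac12\big(h_0+\ell_K+\vartheta(h_0-\ell_K)\big).$$
It equals $h_0$ outside $E$. On $E$, its Hessian is a convex combination of the two Hessians plus a bounded positive semidefinite term. So its Hessian lies between $C^{-1}K^{-4}I$ and $CKI$.

The new function has the free core
$$E^2=\{\|N_K(x-c')\|\le r_2\},$$
with matrix $H''=(\mu/K)N_K^2$. From now on, the *size* of a core means its radius in the norm $\|N_K\cdot\|$.

*First series of rounds.* Choose $m'$ with $\rho_1^{m'}\le a^{2+(1+5\beta)/\delta}$. Play $m'$-rounds from the concentric core of size $r_3$, where $r_3$ is small and independent of $K$.

All functions that arise have condition number at most $CK^5$ in the frame $\Phi_{t_1}$. After $j$ rounds, (1) and (11) give
$$a^{2j}\le CK^{1+5\beta}\rho_1^{jm'} .$$
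Hence $a^j\ge C^{-1}K^{-\delta}$. The rounds therefore stop, with a frame that is $D_{m'}$-matched to a free core of size $r_4\ge C^{-1}K^{-\delta}$.

*Second series of rounds.* Continue with $m$-rounds. For each function $h$ that arises, let $\hat h\in\mathcal F_{\sqrt\gamma}(H'')$ be its continuation from $E^2$ by a quadratic.

In the frame that ended the first series, a positive multiple of $\hat h$ belongs to $\mathcal F_\gamma[2D_{m'}]$. After $k$ further iterations on $\hat h$, the trial points are therefore within $C\rho^kr_4$ of its minimizer, in the norm $\|N_K\cdot\|$. Here $C$ depends on $m'$ but not on $K$ or $r_3$.

For small $r_3$, these trial points stay in $E^2$, so the runs on $h$ and $\hat h$ coincide. By (11), the second series stops after a number of rounds bounded independently of $K$.

The final frame $T$ is thus $D$-matched to a free core of size $r\ge c_\delta K^{-\delta}$. This gives the stated singular values. For small $r_3$, we also have $T(U)\subset E^2$.

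Form the final scene from $\hat h$ as in Lemma 7.2. The verification of (L1)–(L3) given there still applies. Indeed, $h$ is convex and was changed only inside $(c_1,H,r_0)$, the set $T(U)$ lies in that ellipsoid, and all trial points from time $t_1$ on lie in $E^1$. $\square$

### 7.3. The Existence of Loops

*Proof of Proposition 3.1.* Start from the type of the scene $(s,I,\|x\|^2/2)$. There are finitely many types, and by Lemma 7.2 each has an outgoing link. So we can reach a type $\theta$ such that every type reachable from $\theta$ has a chain back to $\theta$. Fix one return chain for each of these types. The linear parts of the return chains, and their inverses, are bounded.

For (a), take a scene of type $\theta$ with matrix $H_0$. Choose positive definite matrices $H_1,\dots,H_j=N^TN$, with $j\ge1$, each within a factor $1+b$ of its predecessor. Apply Lemma 7.2 successively, each time expressing the next matrix in the current frame and scale.

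If $G$ is the linear part of the resulting chain, the matrix of the last scene is a multiple of $G^TN^TNG$. Hence $NG$ has condition number at most $D$. Append the return chain, whose linear part we call $G'$. The loop so obtained has matrix
$$(GG')^{-1}=G'^{-1}(NG)^{-1}N .$$
This has the form $\lambda QN$ with $\|Q\|$ and $\|Q^{-1}\|$ bounded.

For (b), append the return chain to the link of Lemma 7.3. The same formula gives $\lambda=1/r\le K^\delta/c_\delta$. Take $\delta=1/(2i)$, and then take $K_i\ge i$ so large that $K_i^\delta\ge1/c_\delta$. $\square$
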